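# An Exponential Treewidth Hierarchy for Existential Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Treewidth-guided quantifier elimination needs an input whose quantified variables form a graph of small treewidth. We ask whether the treewidth can first be lowered by passing to an equivalent formula. For existentially quantified conjunctions of linear inequalities with free variables, we show that even a decrease by one can be exponentially expensive. There is a constant $C$ such that, for all $k\ge2$, $m\ge Ck$ and $s\ge k^Cm$, some formula with $m$ quantified variables, at most $s$ atoms and pathwidth $k$ needs $(s/m)^{\Omega(m)}$ atoms in every equivalent formula of this kind with treewidth below $k$. Up to the constant in the exponent, this is the cost of eliminating all quantifiers. For fixed $m>k\ge2$ and inputs of pathwidth $k$, we determine the exponent exactly: the worst-case cost is $s^{\lceil (m-k)/2\rceil+1-o(1)}$. The hard formulas have integer coefficients of polynomial length, chosen non-explicitly. In contrast, if nonconvex cubic atoms are allowed, every integer linear input can be brought to treewidth one in polynomial time.

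**Keywords:** Quantifier Elimination · Linear Real Arithmetic · Treewidth · Extended Formulations · Lower Bounds

## 1 Introduction

Eliminating a block of existential quantifiers from a conjunction of linear inequalities amounts to projecting a polyhedron. Wu, Zhu, Goharshady, An, Xia and Zhan [18] organize this computation along a tree decomposition of the *primal graph*, in which two quantified variables are adjacent when they share an atom. For sentences of constant treewidth, they obtain singly exponential bounds for Fourier–Motzkin elimination (FME) in linear real arithmetic (LRA), and for cylindrical algebraic decomposition in nonlinear real arithmetic (NRA). They also report that few SMT-LIB benchmarks have small treewidth.

Treewidth, however, depends on how a formula is written. One can split a long sum into partial sums, duplicate variables, change coordinates, or eliminate a few variables in advance. Each of these steps preserves the set defined by the formula and may make its primal graph sparser. An obvious way to widen the scope of [18] is therefore to rewrite the input first. This raises the question: **How much must a formula grow if its treewidth is to decrease?**

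Treewidth zero can always be reached by eliminating every quantifier. For $m$ quantified variables and $s\ge 2m$ atoms, this needs at most $(s/m)^{O(m)}$ atoms. One might hope that a small decrease is much cheaper, or that some constant treewidth suffices for all formulas of bounded treewidth at polynomial cost. We show that both hopes fail.

**Contributions.** Call an existentially quantified conjunction of linear inequalities a *linear formula*. As in [18], free variables are not vertices of the primal graph.

- We prove that lowering the treewidth of a linear formula from $k$ to $k-1$ can require $(s/m)^{\Omega(m)}$ atoms, whenever $k\ge2$, $m\ge Ck$ and $s\ge k^Cm$ (Theorem 1). The new linear formula may use any auxiliary variables and any real coefficients. In particular, for each fixed $k\ge2$, there are formulas with $s$ atoms and treewidth $k$ that need $2^{\Omega(s)}$ atoms at treewidth $k-1$.
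- For fixed $m>k\ge2$ and inputs of pathwidth $k$, we show that the worst-case cost is $s^{\lceil(m-k)/2\rceil+1-o(1)}$ (Theorem 2). Thus the optimal exponent is attained by keeping one balanced separator and eliminating everything else.
- We show that the hierarchy disappears if the new formula may be nonlinear. Every linear formula with integer coefficients can be translated in polynomial time into an existential conjunction of atoms of degree at most three whose primal graph is a tree (Theorem 3).

The lower bounds are unconditional. They use free variables, as they must, since a sentence is equivalent to a truth value. Their coefficients come from existence arguments.

The closest earlier work that we know concerns propositional encodings. Briquel, Koiran and Meer [1] and Mengel and Wallon [14] bound from below the width of every CNF encoding with auxiliary variables. Their graphs contain the free variables, which makes communication complexity applicable. In our setting every atom may read every free variable, so a separator creates no such bottleneck. Width reduction has also been studied for relational queries [3,5], where the obstacle is expressibility and not size.

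In polyhedral terms, a linear formula is an extended formulation. Lower bounds on extension complexity [7,19], including the treewidth-dependent bounds of Faenza, Muñoz and Pokutta [6], apply to all formulations of a set. They cannot yield our results, because our sets have small formulations. The classical lower bounds for real quantifier elimination [2,17] use quantifier alternation and concern quantifier-free output. We know of no earlier superpolynomial separation between consecutive treewidths of linear formulas.

**Outline.** Section 2 fixes notation. Section 3 turns a small formula of low treewidth into a small family of subspaces, and constructs formulas for which each such subspace is of little use. Section 4 derives the two lower bounds and their matching upper bounds. Section 5 treats nonlinear atoms, and Section 6 concludes.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. For $w\subseteq J$, we regard $\mathbb R^w$ as a coordinate subspace of $\mathbb R^J$, and $\mathbf 1_w$ denotes the indicator vector of $w$.

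### 2.1 Linear Formulas and Elimination

**Linear Formulas.** A linear formula has the form
$$\Phi(y)=\exists x_1,\dots,x_m.\ \bigwedge_{j=1}^{s}\varphi_j(x,y),\tag{1}$$
where each atom $\varphi_j$ is a weak linear inequality with real coefficients. An equation counts as two atoms. Two formulas are *equivalent* if they define the same set of vectors $y$.

Our lower bounds also hold against formulas with strict atoms. The sets we use are nonempty and closed. If a formula with strict atoms defines such a set, then weakening these atoms replaces the solution set of the conjunction by its closure, and the projection is unchanged.

**Cost of Elimination.** We use the following classical bound; see [15] and, for a recent account, [13].

**Fact 1.** *The result of eliminating $p$ variables from $s$ linear inequalities can be described by at most $\sum_{i=1}^{p+1}\binom si$ inequalities.*

Indeed, by Farkas' lemma it suffices to use the extreme rays of the cone of nonnegative combinations that cancel the $p$ variables. Such a ray involves at most $p+1$ inequalities and is determined by them.

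### 2.2 Treewidth and Its Reduction

**Treewidth and Pathwidth.** A *tree decomposition* of a graph is a tree whose nodes carry sets of vertices, called *bags*. The ends of each edge must share a bag, and the bags containing any given vertex must form a nonempty subtree. Every clique then lies in some bag. The *width* is the largest bag size minus one. *Treewidth* is the least possible width, and *pathwidth* is the least width when the tree is a path. For a formula, these terms refer to its primal graph. A quantifier-free formula has treewidth zero.

**Cost of Reduction.** Let $\operatorname{low}_k(\Phi)$ be the least number of atoms in a linear formula of treewidth less than $k$ that is equivalent to $\Phi$. Let $F_k(m,s)$ be the maximum of $\operatorname{low}_k(\Phi)$ over linear formulas with $m$ quantified variables, at most $s$ atoms and pathwidth at most $k$.

*Example 1 (Running Example).* Take disjoint sets $J_1,\dots,J_n$ of size $Q$ and numbers $\alpha_j$. With the convention $x_0=x_n=0$, consider
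$$\exists z,x_1,\dots,x_{n-1}.\ \bigwedge_{i=1}^n\ \bigwedge_{j\in J_i} y_j\le x_i-x_{i-1}+\alpha_jz .$$
This says that $\sum_i\max_{j\in J_i}(y_j-\alpha_jz)\le0$ for some $z$. The primal graph is a path plus one vertex, so its pathwidth is at most two. Eliminating everything except $z$ and $x_{\lfloor n/2\rfloor}$ gives treewidth at most one, with $Q^{\lfloor n/2\rfloor}+Q^{\lceil n/2\rceil}$ atoms. We will see that, for suitable $\alpha_j$, no linear formula of treewidth one has a smaller exponent.

## 3 From Tree Decompositions to Subspaces

An equivalent formula need not resemble the original one. Section 3.1 shows that its bags can nevertheless be read as subspaces of the original coefficient space. Section 3.2 chooses the coefficients so that subspaces of dimension $k$ are severely constrained.

### 3.1 A Covering Lemma

Given vectors $a_j\in\mathbb R^m$ for $j\in J$, consider the formula
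$$\Phi(y)=\exists x.\ \bigwedge_{j\in J} y_j\le\langle a_j,x\rangle .\tag{2}$$
Define $\partial:\mathbb R^J\to\mathbb R^m$ by $\partial u=\sum_j u_ja_j$.

Fix $n\ge3$. A *unit circuit* is an $n$-element set $w\subseteq J$ such that the kernel of $\partial$ on $\mathbb R^w$ is $\mathbb R\mathbf 1_w$. It corresponds to the consequence $\sum_{j\in w}y_j\le0$ of $\Phi$. A vector is *light* if it has fewer than $n/2$ nonzero coordinates, and *heavy* otherwise. A vector in $\mathbb R^w$ is *balanced* if no value occurs more than $n/2$ times among its $n$ coordinates.

**Definition 1 (Splitting).** For a subspace $B\subseteq\mathbb R^m$ and a unit circuit $w$, let
$$Y_{B,w}=\{u\in\mathbb R^w:\partial u\in B\}.$$
We say that $B$ *splits* $w$ if $Y_{B,w}$ contains two light vectors whose sum is heavy.

**Lemma 1.** *If $B$ splits $w$, then $Y_{B,w}$ has dimension at least three and contains a balanced vector.*

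*Proof.* Let $u,u'\in Y_{B,w}$ be light with $u+u'$ heavy. Neither is a multiple of the other, since otherwise their sum would be light. Their supports do not cover $w$, so $\mathbf 1_w,u,u'$ are linearly independent. All three lie in $Y_{B,w}$.

For all but finitely many $\xi$, two coordinates $i,j$ of $u+\xi u'$ agree only if $(u_i,u'_i)=(u_j,u'_j)$. The pair $(0,0)$ occurs at most $n/2$ times, because $u+u'$ is heavy. The occurrences of any other pair all lie in the support of $u$ or all lie in the support of $u'$. Hence $u+\xi u'$ is balanced. ∎

The next proof starts with the duality argument behind Yannakakis' factorization theorem [19]. It then looks for the first large partial result, as is customary in lower bounds for monotone computation [12].

**Lemma 2 (Covering).** *Let $k\ge2$, and suppose that (2) is equivalent to a linear formula with $N$ atoms and treewidth less than $k$. Then there are at most $2N$ subspaces of $\mathbb R^m$, each of dimension at most $k$, such that every unit circuit is split by one of them.*

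*Proof.* Write the equivalent formula as
$$\exists x'.\ \bigwedge_{l=1}^N\langle f_l,y\rangle\le\langle b_l,x'\rangle+d_l .$$

*Step 1: dualize.* Let $K=\{\mu\ge0:\sum_l\mu_lb_l=0\}$. The common solution set of the two formulas is nonempty. LP duality describes the linear functions that are bounded above on it in two ways, giving
$$\{\lambda\ge0:\partial\lambda=0\}=\Big\{\sum_l\mu_lf_l:\mu\in K\Big\}.\tag{3}$$
Discard every index $l$ for which $\mu_l$ vanishes throughout $K$. This preserves (3). Now $K$ contains a strictly positive vector, so it spans the space of all linear dependencies among the $b_l$.

For each $j\in J$, the function $\sum_l\mu_lf_{l,j}$ is nonnegative on $K$. By Farkas' lemma, there is a vector $\tau_j$ such that
$$p_{l,j}:=f_{l,j}+\langle b_l,\tau_j\rangle\ge0\qquad\text{for all }l.$$
The resulting vectors $p_l\in\mathbb R^J_{\ge0}$ satisfy $\sum_l\mu_lp_l=\sum_l\mu_lf_l$ on $K$. By (3), we have $\sum_l\mu_l\,\partial p_l=0$ on $K$, and hence for every dependency $\mu$ among the $b_l$. Therefore some linear map $T$ satisfies $Tb_l=\partial p_l$ for all $l$.

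*Step 2: choose the subspaces.* Root a tree decomposition whose bags have size at most $k$. Attach each remaining atom as a new leaf below a node whose bag contains its quantified variables. For an original node $t$, let $B_t$ be the image under $T$ of the coordinate subspace of its bag. Call $t$ *branching* if at least two of its children have atoms in their subtrees. There are at most $N$ branching nodes, and we take their subspaces $B_t$.

We take one further subspace for each heavy $p_l$. Choose $\lceil n/2\rceil$ elements of its support, and write their indicator vector as $u+u'$, where $u$ is the indicator of one element. Both $u$ and $u'$ are light, since $n\ge3$. The span of $\partial u$ and $\partial u'$ has dimension at most two, and it splits every unit circuit that contains the support of $p_l$.

*Step 3: split a given circuit.* Let $w$ be a unit circuit. By (3), some $\mu\in K$ satisfies $\sum_l\mu_lp_l=\mathbf 1_w$. All terms are nonnegative, so each is supported in $w$. For a node $t$, including the new leaves, let $u_t$ be the sum of $\mu_lp_l$ over the atoms in its subtree.

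If $t'$ is a child of $t$, then $\partial u_{t'}\in B_t$. This is immediate if $t'$ is an atom. Otherwise, the sum of $\mu_lb_l$ over the atoms below $t'$ is the negative of the sum over the other atoms. Each variable in its support thus occurs in bags on both sides of the edge $tt'$, and so belongs to the bag of $t$. Applying $T$ proves the claim.

The vector at the root is $\mathbf 1_w$, which is heavy. Choose a node $t$ such that $u_t$ is heavy and the vectors of all its children are light. If $t$ is an atom $l$, then $p_l$ is heavy and supported in $w$, so the subspace chosen for $l$ splits $w$. Otherwise $t$ is branching. Add the vectors of its children one at a time. The first addition that produces a heavy vector shows that $B_t$ splits $w$. ∎

### 3.2 Chain Formulas

We now generalize Example 1. Let $k\ge2$, let $J=J_1\sqcup\dots\sqcup J_n$ have at most $s$ elements, and attach a vector $c_j\in\mathbb Z^g$ to each $j\in J$. For a matrix $\Gamma\in\mathbb Z^{(k-1)\times g}$, define
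$$\Phi_\Gamma(y)=\exists z_1,\dots,z_{k-1},x_1,\dots,x_{n-1}.\ \bigwedge_{i=1}^n\ \bigwedge_{j\in J_i}y_j\le x_i-x_{i-1}+\langle\Gamma c_j,z\rangle,\tag{4}$$
again with $x_0=x_n=0$. This formula has $m=n+k-2$ quantified variables. The bags $\{z_1,\dots,z_{k-1},x_{i-1},x_i\}$ show that its pathwidth is at most $k$.

A *word* is a set $w$ with one element from each $J_i$ such that $\sum_{j\in w}c_j=0$. Let $C_w$ be the $g\times n$ matrix whose columns are these vectors $c_j$, and identify $\mathbb R^w$ with $\mathbb R^n$. Then
$$\partial u=(\Delta u,\ \Gamma C_wu),\qquad\text{where }\Delta u=(u_i-u_{i+1})_{i<n}.$$
Since $C_w\mathbf 1=0$, every word is a unit circuit. For a subspace $B\subseteq\mathbb R^m$, let $Z_B\subseteq\mathbb R^g$ be the sum of the spaces $C_wY_{B,w}$ over all words $w$ split by $B$.

The matrix $\Gamma$ compresses $g$ coordinates into $k-1$. The next lemma shows that a subspace of dimension $k$ gains little from this compression, however large $g$ is. It is similar in spirit to the existence of subspace designs [9].

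We use three standard facts about affine varieties over $\mathbb C$ [10]. The degree of a variety means the sum of the degrees of its irreducible components.

- The common zero set of $t$ polynomials of degree at most $\delta$, with $\delta\ge1$, has degree at most $\delta^t$.
- Taking the closure of a linear image increases neither dimension nor degree.
- A proper subvariety of degree $D$ lies in the zero set of a nonzero polynomial of degree at most $D$.

**Lemma 3 (Compression).** *There is a matrix $\Gamma$ with entries of $O(km^2\log s)$ bits such that $\dim Z_B\le km$ for every subspace $B$ of dimension at most $k$.*

*Proof.* Put $h=km$. Every such $B$ can be written as $\{(\Delta U\theta,V\theta):\theta\in\mathbb R^k\}$, where $U$ is an $n\times k$ matrix with last row zero and $V$ is a $(k-1)\times k$ matrix. Together, $U$ and $V$ have $h$ free entries. For a word $w$, define the $(k-1)\times k$ matrix
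$$N_w=\Gamma C_wU-V.$$
Then
$$Y_{B,w}=\mathbb R\mathbf 1+U\ker N_w,\qquad C_wY_{B,w}=C_wU\ker N_w.\tag{5}$$

*Step 1: choose $\Gamma$.* Regard the entries of $\Gamma$ and the free entries of $U,V$ as indeterminates. The matrices $N_w$ have at most $4^ks^n$ minors in total, each of degree at most $2k$. For a tuple $f$ of $h+1$ minors, let $X_f$ be the set of complex points at which they all vanish and have linearly independent gradients.

The ambient dimension is $(k-1)g+h$. By the implicit function theorem, $X_f$ is covered by those components of the zero set of $f$ that have dimension $(k-1)g-1$. By the three facts above, the projection of $X_f$ to the $\Gamma$-coordinates lies in the zero set of a nonzero polynomial of degree at most $(2k)^{h+1}$.

The product of these polynomials over all $f$ has degree at most $D=(2k4^ks^n)^{h+1}$. It is therefore nonzero at some $\Gamma$ with entries in $\{0,\dots,D\}$. Fix this $\Gamma$. Its entries have the stated length, and no triple $(\Gamma,U,V)$ belongs to any $X_f$.

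*Step 2: compute gradients.* Fix $B$, with corresponding real matrices $U,V$, and a word $w$ split by $B$. By Lemma 1 and (5), the kernel of $N_w$ has dimension at least two. Its rank $\rho$ is thus at most $k-2$, which is less than its number of rows.

Choose a nonsingular $\rho\times\rho$ submatrix, empty if $\rho=0$. Border it by one further row and one further column. The resulting square matrix $N'$ has corank one. Its determinant vanishes and has differential $\eta^{\mathsf T}(dN')\theta$, where $\eta$ and $\theta$ are nonzero left and right kernel vectors of $N'$. Extend both vectors by zeros. The gradient of this minor with respect to $\Gamma$ is then
$$\eta\,(C_wU\theta)^{\mathsf T}.\tag{6}$$

The $\rho$ chosen rows span the row space of $N_w$, so $\theta\in\ker N_w$. Moreover, $\theta$ is nonzero in the added column. As that column ranges over its $k-\rho$ possibilities, the vectors $\theta$ therefore form a basis of $\ker N_w$.

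*Step 3: bound the dimension.* By (5), the vectors $C_wU\theta$ obtained in Step 2 span $Z_B$. Suppose that $h+1$ of them are linearly independent. The corresponding matrices (6) are then independent too, because each $\eta$ is nonzero. We have found $h+1$ vanishing minors with independent gradients, contrary to the choice of $\Gamma$. ∎

The proof relies on the spare row of $N_w$. For a subspace of dimension $k+1$, the matrix $N_w$ would have $k+1$ columns, and a two-dimensional kernel would exist even at full rank. This is what distinguishes treewidth $k$ from treewidth $k-1$.

## 4 Complexity Analysis

It remains to choose vectors $c_j$ that have many words, while a space $Z_B$ of dimension $km$ can account for only few of them. We give two choices. The first works uniformly in all parameters, and the second attains the exact exponent.

**A uniform lower bound.** We use expanders in the following form [11]. There are constants $d$ and $\gamma>0$ such that, for every $n\ge2$, some graph on $[n]$ has maximum degree at most $d$ and at least $2\gamma|S|$ edges leaving every set $S$ with $|S|\le n/2$. The vectors below encode consistency conditions on its edges, an idea familiar from hard examples for resolution [16].

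**Theorem 1.** *There are constants $c,C>0$ with the following property. For all $k\ge2$, $m\ge Ck$ and $s\ge k^Cm$, there is a linear formula $\Phi$ with $m$ quantified variables, at most $s$ atoms, pathwidth at most $k$, and integer coefficients of $O(km^2\log s)$ bits, such that*
$$\operatorname{low}_k(\Phi)\ge(s/m)^{cm}.$$
*In this range, $F_k(m,s)=(s/m)^{\Theta(m)}$.*

*Proof.* Fact 1 gives the upper bound $(es/(m+1))^{m+1}=(s/m)^{O(m)}$. For the lower bound, put
$$n=m-k+2,\qquad q=\lfloor(s/m)^{1/d}\rfloor .$$
Take an expander on $[n]$ with edge set $E$, and orient its edges arbitrarily. It is connected, so $m/2\le n-1\le|E|\le dn/2$ when $C\ge2$.

*Step 1: define the vectors.* Let $g=q|E|$, and index the unit vectors $\mathbf e_{e,a}$ of $\mathbb R^g$ by $E\times[q]$. The set $J_i$ has one element for each labeling $\tau$ of the edges at $i$ by values in $[q]$. Its vector is
$$\sum_{e\ni i}\pm\,\mathbf e_{e,\tau(e)},$$
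with sign $+$ if $i$ is the tail of $e$ and $-$ otherwise. There are at most $nq^d\le s$ atoms.

A choice of one element from each $J_i$ sums to zero exactly when both ends of every edge give it the same label. Words thus correspond to labelings $\sigma\in[q]^E$, which we also view as subsets of $E\times[q]$. For such a word,
$$C_\sigma u=\sum_{e=(i,i')}(u_i-u_{i'})\,\mathbf e_{e,\sigma(e)}.\tag{7}$$
Choose $\Gamma$ by Lemma 3, and let $\Phi=\Phi_\Gamma$.

*Step 2: extract a large support.* Fix a subspace $B$ of dimension at most $k$. For each $\sigma$ split by $B$, Lemma 1 provides a balanced $u\in Y_{B,\sigma}$. Put $\zeta_\sigma=C_\sigma u\in Z_B$. Every level set of $u$ has size at most $n/2$, so at least $\gamma n$ edges join different level sets. By (7), the support of $\zeta_\sigma$ is a subset of $\sigma$ with at least $\gamma n$ elements. Any one such support is contained in at most a fraction $q^{-\gamma n}$ of all labelings.

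*Step 3: count the supports.* Choose a set $I\subseteq E\times[q]$ of at most $km$ coordinates such that restriction to $I$ is injective on $Z_B$. Let $I_e$ be the part of $I$ belonging to the edge $e$. By the AM–GM inequality, the number of possible sets $\sigma\cap I$ is at most
$$\prod_{e\in E}(1+|I_e|)\le\Big(1+\frac{km}{|E|}\Big)^{|E|}\le(3k)^{dn}.$$

Fix $\sigma\cap I$. By (7), the restriction of $\zeta_\sigma$ to $I$ is now a fixed linear function of $\Delta u$. The vector $\Delta u$ lies in a projection of $B$, which has dimension at most $k$. Hence $\zeta_\sigma$ lies in a fixed subspace of $Z_B$ of dimension at most $k$.

Vectors in such a subspace have at most $(g+1)^k\le(dnq)^k$ different supports. Indeed, the coordinate functionals that vanish on a given vector are exactly those in the span of some set of at most $k$ coordinate functionals.

*Step 4: conclude.* The fraction of words split by $B$ is at most
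$$(3k)^{dn}(dnq)^kq^{-\gamma n}.$$
Since $2\le k\le n$ and $(n/k)^k\le 3^n$, we have $(3k)^{dn}(dn)^k\le k^{C_0n}$ for an absolute constant $C_0$. Taking $C$ large ensures that $k\le\gamma n/4$ and $q\ge k^{4C_0/\gamma}$. The fraction is then at most $q^{-\gamma n/2}$.

Lemma 2 now gives $\operatorname{low}_k(\Phi)\ge\frac12q^{\gamma n/2}$. For large $C$ we have $q\ge(s/m)^{1/(2d)}$ and $n\ge m/2$, so the bound holds with $c=\gamma/(16d)$. ∎

For fixed $k$, taking $s=\lceil k^C\rceil m$ gives the bound $2^{\Omega(s)}$ stated in the introduction.

**The exact exponent.** For a set $S\subseteq J$, define its *nullity* by
$$\nu(S)=|S|-\dim\operatorname{span}\{c_j:j\in S\}.$$
A first-moment argument gives vectors with many words but few short dependencies.

**Lemma 4.** *Fix integers $n\ge3$ and $T_0\ge1$ and a real number $\varepsilon>0$, and put $r=\lfloor n/2\rfloor$. There is a dimension $g$ such that, for all large $Q$, one can choose sets $J_1,\dots,J_n$ of size $Q$ and vectors $c_j\in\mathbb Z^g$ with $O(\log Q)$-bit entries satisfying:*

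1. *there are $\Omega(Q^{n-r-3\varepsilon})$ words;*
2. *$\nu(S)\le |S|/(r+\varepsilon)+1$ whenever $|S|\le T_0$.*

*Proof.* Choose $g$ with $(g-T_0)(r+3\varepsilon)\ge g(r+2\varepsilon)$, and let $H=\lceil Q^{(r+3\varepsilon)/g}\rceil$. Draw the $c_j$ independently and uniformly from $[H]^g$. A subspace of dimension at most $T_0$ contains at most $H^{T_0}$ points of this box. A random vector therefore lies in it with probability at most $H^{T_0-g}\le Q^{-(r+2\varepsilon)}$.

Suppose that a set of size $T\le T_0$ has nullity greater than $T/(r+\varepsilon)$. Then more than $T/(r+\varepsilon)$ of its vectors lie in the span of the remaining ones. There are at most $(2nQ)^T$ choices of the set and this subset. The probability that any such set exists is thus at most
$$\sum_{T=1}^{T_0}(2nQ)^T\,Q^{-T(r+2\varepsilon)/(r+\varepsilon)}=o(1).$$
Fix an outcome with no such set.

The $Q^n$ ways to pick one element from each $J_i$ give at most $(nH)^g=O(Q^{r+3\varepsilon})$ different sums. Let $v$ be a most frequent sum, and subtract $v$ from every $c_j$ with $j\in J_n$. This gives (1). All vectors are unchanged modulo $v$, so every rank changes by at most one. This gives (2). ∎

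**Theorem 2.** *Fix $m>k\ge2$, and let $\kappa=\lceil(m-k)/2\rceil+1$. As $s\to\infty$,*
$$F_k(m,s)=O(s^{\kappa})\qquad\text{and}\qquad F_k(m,s)=\Omega(s^{\kappa-\delta})\quad\text{for every }\delta>0.$$
*The lower bound is attained with integer coefficients of $O(\log s)$ bits. The implied constants may depend on $m$, $k$ and $\delta$.*

*Proof.* *Upper bound.* Take a path decomposition of width at most $k$, and order the variables by their first bag. Let $A$ consist of the first $k+\lceil(m-k)/2\rceil$ variables. A variable in $A$ with a neighbor outside $A$ must lie in the first bag of the next variable in the order. There are at most $k$ such variables. Extend them to a set $X\subseteq A$ of size $k$.

No atom contains both a variable of $A\setminus X$ and a quantified variable outside $A$. We can therefore eliminate these two groups separately, and each has at most $\kappa-1$ variables. By Fact 1, the result has $O(s^\kappa)$ atoms. It has only $k$ quantified variables, so its treewidth is less than $k$.

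*Lower bound.* Put $n=m-k+2$, $r=\lfloor n/2\rfloor$, $h=km$ and $\varepsilon=\delta/3$. Then $n\ge3$ and $n-r=\kappa$. Apply Lemma 4 with $Q=\lfloor s/n\rfloor$ and
$$T_0=\lceil T_1\rceil+n,\qquad\text{where }T_1=\frac{(hn+r)(r+\varepsilon)}{\varepsilon}.$$
Choose $\Gamma$ by Lemma 3. The formula $\Phi_\Gamma$ has $\Omega(s^{\kappa-\delta})$ words. By Lemma 2, it suffices to show that any subspace $B$ of dimension at most $k$ splits at most $T_1^n$ of them.

The space $Z_B$ has a basis of at most $h$ vectors of the form $C_wu$. Let $S$ initially be the union of the words used in this basis. Then $|S|\le hn\le T_1$ and $Z_B\subseteq\operatorname{span}\{c_j:j\in S\}$. As long as some word $w$ split by $B$ is not contained in $S$, add its elements to $S$.

Consider one such step. Let $W=w\setminus S$ be the set of new elements, and let $\rho\ge1$ be the dimension of the restriction of $Y_{B,w}$ to $W$. For every $u\in Y_{B,w}$ we have $C_wu\in Z_B$, so
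$$\sum_{j\in W}u_jc_j\in\operatorname{span}\{c_j:j\in S\}.$$
The step therefore increases the nullity by at least $\rho$. Moreover, $|W|\le\rho r$, as Lemma 1 shows in each case:

- If $\rho=1$, the restriction is spanned by the all-ones vector. A balanced vector of $Y_{B,w}$ is then constant on $W$, so $|W|\le r$.
- If $\rho=2$, then $W\ne w$, because $\dim Y_{B,w}\ge3$. Hence $|W|\le n-1\le2r$.
- If $\rho\ge3$, then $|W|\le n\le3r$.

Consequently $\nu(S)\ge(|S|-hn)/r$ throughout the process. If $|S|\le T_1$ before a step, then $|S|\le T_0$ after it, and Lemma 4 gives
$$\frac{|S|-hn}{r}\le\frac{|S|}{r+\varepsilon}+1.$$
This rearranges to $|S|\le T_1$. The process thus ends with a set of at most $T_1$ elements that contains every word split by $B$. There are at most $T_1^n$ such words. ∎

For $k=2$, the hard formula is an instance of Example 1, and the exponent $\lceil n/2\rceil$ is the one obtained there.

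## 5 Extending the Target Language to NRA

The covering lemma depends on linear programming duality. We now show that its consequences fail once nonconvex polynomial atoms are available.

The construction combines two known ideas. The first is to certify membership of a real point by a rational polyhedral cell with a short description, as in Fournier and Koiran [8]. The second is the encoding of subset sum by quadratic equations along a path, found in Cifuentes and Parrilo [4]. We let a single running value carry both the subset sum and the real linear tests.

**Theorem 3.** *From a linear formula with integer coefficients, one can compute in polynomial time an equivalent existentially quantified conjunction of polynomial equations and inequalities of total degree at most three whose primal graph is a tree.*

*Proof.* Write the input as $\exists x.\ Ax+A'y\le b$, with $D-1$ free variables. It holds exactly when $v=(y,1)$ belongs to the cone
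$$K=\{(y,t):t\ge0,\ \exists x.\ Ax+A'y\le tb\}\subseteq\mathbb R^D.$$

*Step 1: cover $K$ by simple cones.* The cone $K$ is generated by integer vectors with $\beta$-bit entries, where $\beta$ is polynomial in the input length. This follows by projecting generators of the cone in the variables $(x,y,t)$ [15, Ch. 10].

Consider a nonsingular $D\times D$ integer matrix $G$ with $\beta$-bit entries, together with a number $p\le D$ such that its first $p$ columns lie in $K$. These columns generate the cone $\{v:Hv\ge0\}$, where $H$ consists of the rows of $|\det G|\,G^{-1}$, the negatives of its last $D-p$ rows, and $p$ zero rows. Let $\mathcal H$ be the set of all $2D\times D$ matrices obtained in this way.

By Carathéodory's theorem, every point of $K$ is a nonnegative combination of linearly independent generators. These can be completed to a basis by unit vectors. Hence $v\in K$ if and only if $Hv\ge0$ for some $H\in\mathcal H$. The entries of $H$ are integers of polynomial length. The pair $(G,p)$ certifies that $H\in\mathcal H$, and it can be checked in polynomial time by linear programming.

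*Step 2: encode the check by one equation.* Write each entry of $H$ as a difference of two binary numbers, and convert the check into a NAND circuit of polynomial size. A gate with inputs $\xi,\xi'$ and output $\xi''$ is evaluated correctly exactly when $\xi+\xi'+2\xi''-2$ equals some additional bit. Add up these equations, and the equation setting the output to one, with weights $1,10,100,\dots$. The error in each equation is an integer of absolute value less than ten, so the sum holds exactly when all the equations do.

Order the bits of $H$ by rows, and put all other bits last. We obtain integers $\alpha_0,\dots,\alpha_M$, a partition of $[M]$ into consecutive blocks $I_1,\dots,I_{2D}$, and terms $\ell_i(y)$. Each term is zero or a signed power of two times an entry of $v$. The input formula holds exactly when some $\xi\in\{0,1\}^M$ satisfies
$$\sum_{i=1}^M\alpha_i\xi_i=\alpha_0\qquad\text{and}\qquad\sum_{i\in I_\rho}\xi_i\ell_i(y)\ge0\quad\text{for all }\rho\in[2D].\tag{8}$$

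*Step 3: evaluate (8) along a tree.* Let $R=R_0(1+\sum_jy_j^2)$, where $R_0$ is a positive integer of polynomial length such that $\sum_i|\ell_i(y)|\le R/4$ for all $y$. We build a path of quantified variables, the first of which is constrained to be zero. At each step, $t$ denotes the current last variable and $t'$ a new one.

For each bit $i$, in order, add the atom
$$(t'-t)\,(t'-t-\alpha_iR-\ell_i)=0.$$
Its two factors represent the choices $\xi_i=0$ and $\xi_i=1$.

After each block, add a rounding step. It consists of the atoms $0\le t-t'\le R/4$ and the requirement that $t'$ be an integer multiple of $R$. To express this requirement, choose $L$ with $2^L>\sum_i|\alpha_i|$. Attach a separate path $t_0,\dots,t_{L+1}$, where $t_{L+1}$ is the variable $t'$, with atoms
$$t_0=-2^LR,\qquad(t_{a+1}-t_a)(t_{a+1}-t_a-2^aR)=0\quad(0\le a\le L).$$
These allow exactly the values $t'\in\{-2^L,\dots,2^L-1\}\cdot R$. Finally, require the last variable of the main path to equal $\alpha_0R$.

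By induction on $\rho$, the value just before the $\rho$-th rounding step is
$$R\sum_{i\in I_1\cup\dots\cup I_\rho}\alpha_i\xi_i\;+\;\sum_{i\in I_\rho}\xi_i\ell_i(y).$$
The second summand has absolute value at most $R/4$. The rounding step is therefore satisfiable exactly when this summand is nonnegative, and it then leaves the first summand. Thus the constructed formula expresses (8). Its primal graph is a path with pendant paths, and every atom has total degree at most three. ∎

## 6 Conclusion

Rewriting within linear formulas cannot cheaply extend treewidth-guided elimination to all inputs of higher treewidth. For every $k\ge2$, removing one unit of treewidth can cost a fixed power of the worst-case cost of complete elimination. For inputs of pathwidth $k$ and a fixed number of quantified variables, elimination on the two sides of a balanced separator has the optimal exponent. Nonlinear atoms remove the size barrier, but this does not make elimination easy: NRA formulas of treewidth one already express every projection of a rational polyhedron in polynomial size.

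Two questions remain. First, the upper bound in Theorem 2 uses a path decomposition. For general inputs of treewidth $k$, our lower bounds still apply, but we do not know the exact exponent. Second, our coefficients are not explicit, and it would be interesting to separate consecutive treewidths using only small explicit coefficients.
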